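# OPTIMAL EXTRACTION OF ASYMPTOTICALLY I.I.D. SAMPLES FROM MARKOV CHAINS WITH UNKNOWN SQUARE INTEGRABLE KERNELS

Claude

*Autonomous unpublished manuscript*

*Key words:* Markov chains, effective sample size, total variation, Nummelin splitting, sample splitting, bootstrap.

## 1 Introduction

Regenerative resampling methods reduce a Markov trajectory to independent pieces and then apply i.i.d. methodology. When no atom is known, Bertail & Clémençon (2004, 2006) imitate the splitting of Nummelin (1978) with an estimated transition density. In the 2004 version of their *Approximate Regenerative Block Bootstrap* (ARBB), the estimate is computed on an initial stretch of the data, following Schick (2001), and the small set is tuned to give as many blocks as possible. The pseudo-blocks so obtained are dependent, and procedures built on them have been justified one class of statistics at a time (see Choi & Ciołek (2025) for a recent instance). Behind this work lies a question that involves no particular statistic: *how many i.i.d. observations can be extracted from $n$ steps of a chain whose kernel is unknown?*

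There are three classical partial answers. Under exponential mixing, coupling shows that observations spaced by a multiple of $\log n$ are nearly independent, which gives order $n/\log n$ (Berbee (1979), Yu (1994)). On a finite state space, exact stationary draws can be produced one at a time from an unknown chain (Asmussen, Glynn & Thorisson (1992), Lovász & Winkler (1995), Propp & Wilson (1998)). Finally, practitioners quote the *effective sample size* $n/\tau$, where $\tau$ is the integrated autocorrelation time of a function (Geyer (1992)), or its supremum over all functions (Fang, Cao & Skeel (2022)). This number is only a comparison of variances.

We show that the effective sample size is the exact answer for chains with a square integrable kernel. Let $\mu$ be the stationary law, $p$ the transition density with respect to $\mu$, and $\tau$ the supremum just mentioned.

* For each $\varepsilon>0$, a single algorithm selects from any stationary ergodic chain with $p\in L^2(\mu\otimes\mu)$ a subsample that is asymptotically i.i.d. with law $\mu$ **in total variation**. With probability tending to one, its size is at least $(1-\varepsilon)n/\max(\tau,1)$. No small set, smoothness or reversibility is needed (Theorem 3.4).
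* For any such chain and any $c>1/\tau$, no method can produce $cn$ asymptotically i.i.d. points both for the chain and for a suitable perturbation of order $n^{-1/2}$. Our algorithm remains valid under these perturbations (Theorem 3.5).
* The exponent 2 is critical. If only $p\in L^s$ is assumed, with $s<2$, the best order attainable by one method for all chains is $n/\log n$, even among reversible chains with a known minorization on the whole space (Theorem 3.6).

Thus any test, confidence set or bootstrap that is asymptotically valid for i.i.d. data is asymptotically valid on the extracted sample. We know of no earlier result giving the optimal constant, even on a finite state space.

The main tool is a bound, uniform in $n$, on the distance between the unordered samples of two chains. Its closest predecessors are the second moment computations for "broken samples" of Bai & Hsing (2005) and Jiao, Wu & Xu (2025), and for permutation mixtures of Han & Niles-Weed (2024). These concern independent pairs or independent observations. Transforming a sample by acting on sufficient statistics is a standard device in the comparison of experiments (Carter (2002), Axelrod et al. (2024)).

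Section 2 describes the algorithm and section 3 proves the three results. Section 4 applies them to the pseudo-blocks of the ARBB, where square integrability of the original kernel is not required.

## 2 Effective sample size and the extraction algorithm

### 2.1 Notation and basic notions

Let $X=(X_t)_{t\ge0}$ be a stationary Markov chain on a countably generated space $(E,\mathcal E)$, with kernel $\Pi$ and marginal law $\mu$. We observe $X_1,\dots,X_n$. Write $M$ for the law of $(X_0,X_1)$ and $d_{TV}(P,Q)=\sup_D|P(D)-Q(D)|$. An *extractor of size $N$* is a Markov kernel from $E^n$ to $E^N$. Its *error* is the total variation distance between the law of its output and $\mu^{\otimes N}$. Our assumption is

$\mathcal H_1$: The chain is ergodic (the solutions of $\Pi f=f$ in $L^2(\mu)$ are constant), and $M$ has a density $p\in L^2(\mu\otimes\mu)$ with respect to $\mu\otimes\mu$.

Let $H$ be the operator on $L^2(\mu)$ with kernel $p-1$. It kills constants and agrees with $\Pi$ on centered functions. Put $\chi=\|p-1\|_2$ and $\rho=\|H\|\le1$. Since $H$ is compact and 1 is not an eigenvalue, we may define
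$$\Sigma=(I-H)^{-1}+(I-H^*)^{-1}-I .$$
Let $f$ be centered and $u=(I-H)^{-1}f$. Up to two boundary terms, $\sum_t f(X_t)$ is the martingale with increments $u(X_t)-Hu(X_{t-1})$. Its asymptotic variance is therefore
$$\sigma^2(f)=\|u\|^2-\|Hu\|^2=\langle f,\Sigma f\rangle. \tag{1}$$
Set
$$\tau=\sup\{\sigma^2(f):\ \mu(f)=0,\ \|f\|=1\},\qquad \tau_+=\max(\tau,1)=\|\Sigma\| .$$
As $\Sigma-I$ is compact, $\tau_+=\tau$ whenever $L^2(\mu)$ is infinite dimensional.

A *perturbation* of $X$ is a sequence of stationary chains $X^{(n)}$ whose two-dimensional marginals are $(1+w_n)M$, with $\|w_n\|_\infty\to0$. The chain $X^{(n)}$ is observed for $n$ steps, and errors are measured against its own stationary law $\mu_n$.

### 2.2 Histogram approximation and selection step

Let $\mathcal P=\{A_0,\dots,A_d\}$ be a partition with $\mu_a=\mu(A_a)>0$. Let $p_{\mathcal P}$ be obtained by averaging $p$ over each $A_a\times A_{a'}$. It is the transition density of another chain with stationary law $\mu$, the *histogram chain*. The cell labels of this chain are Markov, with transition matrix $T_{aa'}=J_{aa'}/\mu_a$, where $J_{aa'}=M(A_a\times A_{a'})$. Given the labels, its states are independent with laws $\mu(\cdot\mid A_a)$.

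Suppose $\rho<1$. The operator $H_{\mathcal P}$ of the histogram chain is a compression of $H$, so its norm is at most $\rho$. Put $F=(1_{A_a}-\mu_a)_{1\le a\le d}$, and let $Z$ be the inverse of the matrix $(\delta_{aa'}-T_{aa'}+\mu_{a'})_{0\le a,a'\le d}$. The covariance of $F$ and its asymptotic covariance along the histogram chain are
$$V_{aa'}=\mu_a\delta_{aa'}-\mu_a\mu_{a'},\qquad \Gamma_{aa'}=\mu_aZ_{aa'}+\mu_{a'}Z_{a'a}-\mu_a\delta_{aa'}-\mu_a\mu_{a'}. \tag{2}$$
The value of $\tau_+$ for the histogram chain is
$$\tau_{\mathcal P}=\min\{t\ge1:\ \Gamma\le tV\}. \tag{3}$$

Given $n$ points, an integer $N$ and a $d\times d$ covariance matrix $\Lambda$, the *selection step* $\mathrm{Sel}(\mathcal P,N,\Lambda)$ is as follows. Let $n_a$ be the number of points in $A_a$, and draw $G\sim\mathcal N(0,\Lambda)$. For $1\le a\le d$, let $N_a$ be the integer nearest to
$$\frac Nn\,n_a+\sqrt N\,G_a,$$
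and put $N_0=N-\sum_{a\ge1}N_a$. Draw $N_a$ points uniformly without replacement from those in $A_a$, for each $a$. Return the $N$ points in uniformly random order.

To see the idea, put $c=N/n$. The normalized cell counts of a simple random subsample have asymptotic covariance $c\Gamma+(1-c)V$, instead of the i.i.d. value $V$. Stratification removes the second term, and noise with covariance $V-c\Gamma$ then restores $V$. Such noise exists exactly when $c\Gamma\le V$.

### 2.3 The extraction algorithm

Fix $\varepsilon\in(0,1)$. Put $\eta=\varepsilon/4$ and $m=\lceil\sqrt n\rceil$, and let $n'$ be the largest even integer not exceeding $(1-2\eta)n$. Fix refining finite partitions $\mathcal P_n$ that generate $\mathcal E$, with at most $\sqrt{\log n}$ cells for large $n$.

1. Delete each observation independently with probability $\eta$. Of the remaining ones, take the first $m$ as the *learning sample*, skip the next $m$, and take the next $n'$ as the *working sample*.
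2. Merge all cells of $\mathcal P_n$ whose frequency in the learning sample is below $1/\log n$ into the most frequent cell. Call the resulting partition $\mathcal P$.
3. Estimate $J$ by the transition frequencies of the learning sample, and $(\mu_a)$ by their row sums. Substitute these in (2) and (3) to get $\widehat V,\widehat\Gamma,\widehat\tau$. Put $N=\lfloor(1-2\eta)n'/\widehat\tau\rfloor$.
4. Apply $\mathrm{Sel}(\mathcal P,N,\widehat V-(N/n')\widehat\Gamma)$ to the working sample.

Whenever a step cannot be carried out, for instance because some $N_a\notin[0,n_a]$, the output is empty.

## 3 Asymptotic properties

### 3.1 Stability of the unordered sample

Let $h\in L^2(\mu\otimes\mu)$ be complex valued and *doubly centered*, meaning that its integral in either variable vanishes. Define
$$L_n(h)(z_1,\dots,z_n)=\frac1{n!}\sum_{\sigma\in\mathfrak S_n}\prod_{t=1}^{n-1}\bigl(1+h(z_{\sigma(t)},z_{\sigma(t+1)})\bigr).$$
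Then $L_n(p-1)$ is the density, with respect to $\mu^{\otimes n}$, of $X_1,\dots,X_n$ listed in random order.

**Lemma 3.1** *Suppose that the singular values $\rho_1\ge\rho_2\ge\cdots$ of $h$ are less than 1. Then for every even $n$,*
$$\|L_n(h)\|_{L^1(\mu^{\otimes n})}\le\prod_{i\ge1}\frac{1+\rho_i^2}{1-\rho_i^2}\le\exp\Bigl(\frac{2\|h\|_2^2}{1-\rho_1^2}\Bigr).$$

*Proof:* Write $n=2k$ and $g=1+h$. For $x,y\in E^k$, put
$$F_1(x,y)=\prod_{j=1}^kg(x_j,y_j),\qquad F_2(x,y)=\frac1k\sum_{i=1}^k\prod_{j\ne i}g(x_j,y_j).$$
Write $x_\sigma=(x_{\sigma(j)})_j$. Both functions are invariant under $(x,y)\mapsto(x_\sigma,y_\sigma)$.

Let $\gamma$ be the cycle $j\mapsto j+1$ modulo $k$. Then $F_1(x,y)F_2(y,x_\gamma)$ is an average of $k$ products, each taken along the circuit $x_1,y_1,\dots,x_k,y_k,x_1$ with one edge removed. Its symmetrization in all $n$ variables is thus $L_n(h)$. Symmetrization contracts $L^1$, so $\|L_n(h)\|_1\le\|R\|_1$, where
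$$R(x,y)=E\bigl[F_1(x_{\sigma_1},y_{\sigma_2})F_2(y_{\sigma_2},x_{\sigma_1\gamma})\bigr]=E\bigl[F_1(x,y_{\sigma_2\sigma_1^{-1}})F_2(y,x_{\sigma_1\gamma\sigma_2^{-1}})\bigr]$$
and $\sigma_1,\sigma_2$ are independent and uniform in $\mathfrak S_k$. The pair $(\sigma,\pi)=(\sigma_2\sigma_1^{-1},\sigma_1\gamma\sigma_2^{-1})$ is uniform among the pairs for which $\pi\sigma$ is a $k$-cycle. These form a proportion $1/k$ of all pairs.

Let $U_\theta$ be the orthogonal matrix by which a permutation $\theta$ acts on the zero-sum hyperplane of $\mathbb R^k$. We use the classical identity
$$\det(I-U_\theta)=k\cdot1\{\theta\text{ is a }k\text{-cycle}\}.$$
Indeed, for a $k$-cycle the eigenvalues are the $k$-th roots of unity other than 1, and otherwise 1 is an eigenvalue. With $\sigma,\pi$ now independent and uniform, we obtain
$$R(x,y)=E\bigl[F_1(x,y_\sigma)F_2(y,x_\pi)\det(I-U_\pi U_\sigma)\bigr].$$

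For index sets $S,S'$ of equal size, let $U[S,S']$ be the corresponding minor, and put $\widehat F_l^{S,S'}(x,y)=E\bigl[F_l(x,y_\sigma)U_\sigma[S,S']\bigr]$. Expansion in principal minors and the Cauchy–Binet formula give
$$R(x,y)=\sum_{S,S'}(-1)^{|S|}\widehat F_2^{S,S'}(y,x)\,\widehat F_1^{S',S}(x,y).$$
Hence $\|R\|_1\le(\mathcal N_1\mathcal N_2)^{1/2}$, where $\mathcal N_l=\sum_{S,S'}\|\widehat F_l^{S,S'}\|_2^2$. The same two formulas give $\sum_{S,S'}U_\sigma[S,S']U_{\sigma'}[S,S']=\det(I+U_{\sigma^{-1}\sigma'})$. Thus, with $\theta$ uniform,
$$\mathcal N_l=E\Bigl[\det(I+U_\theta)\int F_l(x,y)\overline{F_l(x,y_\theta)}\,d\mu^{\otimes n}\Bigr]. \tag{4}$$

Take a singular value decomposition $g=\sum_{i\ge0}\rho_i\,u_i\otimes v_i$, with $\rho_0=1$ and $u_0=v_0=1$. Then
$$F_l(x,y)=\sum_{\alpha\in\mathbb N^k}c_\alpha\prod_ju_{\alpha_j}(x_j)v_{\alpha_j}(y_j).$$
If $\alpha$ takes the value $i$ exactly $k_i$ times, then $c_\alpha=\prod_i\rho_i^{k_i}$ for $l=1$, and this is multiplied by $k_0/k\le1$ for $l=2$. The integral in (4) equals $\sum_\alpha c_\alpha^2\,1\{\alpha\circ\theta=\alpha\}$.

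There are $k!/\prod_i k_i!$ indices $\alpha$ with given multiplicities, and each has stabilizer $\prod_i\mathfrak S_{k_i}$. Their total contribution to (4) is $c_\alpha^2$ times the average of $\det(I+U_\theta)$ over the stabilizer.

If $P_\theta$ is the full permutation matrix, then $\det(I+U_\theta)=\frac12\det(I+P_\theta)$. The average of $\det(I+P_\theta)$ over $\mathfrak S_j$ is 2 for every $j\ge1$. Indeed, the principal minors of sizes 0 and 1 contribute 1 for each size, and a larger one averages to zero because a transposition of two of its indices changes its sign. The average over the stabilizer is therefore at most $2^{\#\{i\ge1:k_i>0\}}$. Summing over $(k_i)_{i\ge1}$,
$$\mathcal N_l\le\prod_{i\ge1}\Bigl(1+2\sum_{j\ge1}\rho_i^{2j}\Bigr)=\prod_{i\ge1}\frac{1+\rho_i^2}{1-\rho_i^2}.$$
The second inequality of the lemma follows from $1+t\le e^t$. ■

**Proposition 3.2** *Assume $\mathcal H_1$ and $\rho<1$. Let $q\in L^2(\mu\otimes\mu)$ be another transition density with stationary law $\mu$. For every even $n$, the total variation distance between the randomly ordered samples of size $n$ of the two chains is at most*
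$$\frac{4K}{1-\rho}\,\|p-q\|_2,\qquad K=\exp\Bigl(\frac{4(\chi+1)^2}{1-\rho}\Bigr).$$

*Proof:* Assume $q\ne p$ and put $R=(1-\rho)/(2\|p-q\|_2)$. The claim is trivial if $R\le1$. For complex $|\zeta|\le R$, the function $h_\zeta=p-1+\zeta(q-p)$ is doubly centered. Its operator norm is at most $(1+\rho)/2$ and its $L^2$ norm is at most $\chi+1$. By Lemma 3.1, for any measurable $D\subset E^n$, the polynomial $\varphi(\zeta)=\int_DL_n(h_\zeta)\,d\mu^{\otimes n}$ is bounded by $K$ on this disc. Schwarz's lemma gives $|\varphi(1)-\varphi(0)|\le2K/R$. ■

### 3.2 Asymptotic validity of the algorithm

We use the following special case of the central limit theorem of Valiant & Valiant (2010). Take $d$ of the $d+1$ counts of a multinomial vector with $N$ trials, and let $\lambda>0$ be the smallest eigenvalue of their covariance matrix. Round each coordinate of a Gaussian vector with the same mean and covariance to the nearest integer. The total variation distance between the two vectors is at most
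$$C\,d^{4/3}\lambda^{-1/6}(1+\log N)^{2/3}, \tag{5}$$
where $C$ is an absolute constant.

**Proposition 3.3** *Assume $\mathcal H_1$ and $\rho<1$. Let $n$ be even, let all cells of $\mathcal P$ have mass at least $b$, and let $\eta_0\le N/n\le(1-\eta_0)/\tau_{\mathcal P}$ for some $\eta_0>0$. The error of $\mathrm{Sel}(\mathcal P,N,V-(N/n)\Gamma)$ is at most*
$$C\bigl(\|p-p_{\mathcal P}\|_2+b^{-\kappa}n^{-1/7}\bigr).$$
*Here $\kappa$ is an absolute constant, and $C$ depends only on upper bounds for $\chi$, $(1-\rho)^{-1}$ and $\eta_0^{-1}$.*

*Proof:* The law of the output does not depend on the order of the input. By Proposition 3.2, at the cost of the first term, we may assume that $X$ is the histogram chain. We write $\lesssim$ for an inequality up to a factor of the form $Cb^{-\kappa}$, and put $c=N/n$.

We have $d<1/b$. Setting $z_0=0$, we also have $z^TVz=\sum_{a<a'}\mu_a\mu_{a'}(z_a-z_{a'})^2\ge b^2|z|^2$. Hence
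$$V-c\Gamma\ge\eta_0V\ge\eta_0b^2I. \tag{6}$$

Condition on the labels and on $G$. If $0\le N_a\le n_a$ for all $a$, the output has exactly the law of an i.i.d. sample conditioned to have cell counts $(N_a)$. The variables $n_a-n\mu_a$ and $N_a-N\mu_a$ have second moments $\lesssim n$, while $N\mu_a$ and $(n-N)\mu_a$ are at least $\eta_0bn$. By Chebyshev's inequality, the selection fails with probability $\lesssim1/n$. It remains to compare $(N_a)$ with a multinomial vector.

The vector $(N_a)_{a\ge1}$ is the rounding of
$$N(\mu_a)_{a\ge1}+\sqrt N(\sqrt c\,W+G),\qquad W=n^{-1/2}\sum_{t=1}^nF(X_t).$$
Let $W'\sim\mathcal N(0,\Gamma)$ be independent of everything else. Then $\sqrt c\,W'+G\sim\mathcal N(0,V)$. In view of (5), it suffices to prove
$$|E\psi(W)-E\psi(W')|\lesssim n^{-1/4} \tag{7}$$
for all functions $\psi(w)=P(\sqrt c\,w+G\in D)$ with $D$ Borel. By (6), their derivatives of order at most three are $\lesssim1$.

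We use Lindeberg's method. The function $u=(I-H_{\mathcal P})^{-1}F$ is constant on cells, so $\|u\|_\infty\lesssim1$. Put $\xi_t=u(X_t)-H_{\mathcal P}u(X_{t-1})$ and $W_t=n^{-1/2}\sum_{i=1}^t\xi_i$. Then $|W-W_n|\lesssim n^{-1/2}$. By (1),
$$E[\xi_t\xi_t^T\mid X_0,\dots,X_{t-1}]=\Gamma+\Delta(X_{t-1}),$$
where $\Delta$ is centered and $\|\Delta\|_\infty\lesssim1$. Put $\psi_t(w)=E\psi(w+\sqrt{1-t/n}\,W')$. Up to a remainder $\lesssim n^{-3/2}$, Taylor's formula gives
$$E\psi_t(W_t)-E\psi_{t-1}(W_{t-1})=\frac1{2n}E\,\mathrm{tr}\bigl(\nabla^2\psi_t(W_{t-1})\Delta(X_{t-1})\bigr).$$

Let $j=\lceil\sqrt n\rceil$. For $t>j$, replacing $W_{t-1}$ by $W_{t-1-j}$ changes the last expectation by $\lesssim\sqrt{j/n}$. After this replacement, conditioning on the past at time $t-1-j$ bounds it by $\lesssim\rho^j$. Summing over $t$ gives a total $\lesssim j/n+\sqrt{j/n}+\rho^j+n^{-1/2}$, which proves (7). ■

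**Theorem 3.4** *Assume $\mathcal H_1$, and let $N$ be the length of the output of the algorithm of § 2.3. Then*
$$P\bigl(N\ge(1-\varepsilon)n/\tau_+\bigr)\to1 .$$
*If $Y_1,Y_2,\dots$ are i.i.d. with law $\mu$ and independent of $N$, the total variation distance between the laws of the output and of $(Y_1,\dots,Y_N)$ tends to 0. Both statements also hold along every perturbation of $X$, with $\mu_n$ in place of $\mu$.*

In particular, for every $c<1/\tau_+$, choosing $\varepsilon$ small and keeping the first $\lfloor cn\rfloor$ output points gives an error tending to 0.

*Proof:* *Random deletion.* With probability tending to one, at least $2m+n'$ observations survive step 1. We may thus regard the surviving sequence as infinite. It is a stationary chain with operator
$$H'=\sum_{j\ge1}(1-\eta)\eta^{j-1}H^j,$$
whose Hilbert–Schmidt norm is at most $\chi$.

We claim that $\|H'\|<1$. Otherwise compactness gives a unit vector $f$ with $\|H'f\|=1$. By strict convexity of the unit ball, all the $H^jf$ with $j\ge1$ equal the same unit vector. This contradicts ergodicity.

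Moreover, $(I-H')^{-1}=\eta I+(1-\eta)(I-H)^{-1}$. Hence $\Sigma'=\eta I+(1-\eta)\Sigma$, and deletion does not increase $\tau_+$. From now on, $p,\chi,\rho,\tau_+$ and $J$ refer to the surviving chain.

*The learning sample.* Each transition frequency on $\mathcal P_n$ has variance $O(1/m)$, and there are at most $\log n$ of them. So the event $\Omega_n$ that their absolute errors sum to at most $m^{-1/4}$ has probability tending to one. All estimates in this paragraph and the next two hold uniformly on $\Omega_n$, for large $n$. The cells of $\mathcal P$ have mass at least $b=1/(2\log n)$. The rare cells merged in step 2 have total mass at most $2(\log n)^{-1/2}$.

Fix $j$. Modify $p_{\mathcal P_j}$ by treating the points of the rare cells as points of the most frequent cell. The result is constant on products of cells of $\mathcal P$. Since $p_{\mathcal P}$ is the best $L^2$ approximation of $p$ of this form,
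$$\|p-p_{\mathcal P}\|_2\le\|p-p_{\mathcal P_j}\|_2+2\|p_{\mathcal P_j}\|_\infty(\log n)^{-1/4}. \tag{8}$$
Let $n\to\infty$ and then $j\to\infty$. Martingale convergence gives $\|p-p_{\mathcal P}\|_2\to0$. By the resolvent identity,
$$|\tau_{\mathcal P}-\tau_+|\le2(1-\rho)^{-2}\|p-p_{\mathcal P}\|_2\to0 .$$

The dimension, the numbers $1/\mu_a$, and the norms of $Z$ and $V^{-1}$ are bounded by powers of $\log n$. Hence $\widehat V-V$, $\widehat\Gamma-\Gamma$ and $\widehat\tau-\tau_{\mathcal P}$ are $O(m^{-1/4})$ up to such powers. The integer chosen in step 3 therefore satisfies
$$N/n\to(1-2\eta)^2/\tau_+>(1-\varepsilon)/\tau_+ .$$
It also meets the conditions of Proposition 3.3 for the sample size $n'$, with a fixed $\eta_0$.

*The working sample.* The joint law of the learning and working samples is within $\chi\rho^m$ of the product of their laws. This follows from the Markov property, since $\chi\rho^m$ bounds the $L^2$ norm of the kernel of $H^{m+1}$. We may thus take the two samples independent, and condition on a learning sample in $\Omega_n$.

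By (6) and Pinsker's inequality, replacing $\widehat V,\widehat\Gamma$ by $V,\Gamma$ changes the law of $G$ by $o(1)$ in total variation. Proposition 3.3 now shows that the conditional error tends to 0 uniformly on $\Omega_n$. In particular, the output has the length chosen in step 3 with probability tending to one. This proves both statements.

*Perturbations.* Along a perturbation, $d\mu_n/d\mu\to1$ uniformly. Before deletion, the $j$-step densities are within factors $e^{\pm j\delta_n}$ of the unperturbed ones, for some $\delta_n\to0$. The latter have bounded $L^2$ norms. After deletion, therefore, $p_n\to p$ in $L^2(\mu\otimes\mu)$.

Identify $L^2(\mu_n)$ with $L^2(\mu)$ by multiplication by $(d\mu_n/d\mu)^{1/2}$. The operators then converge in Hilbert–Schmidt norm, so $\chi$, $\rho$ and $\tau_+$ converge. Using the same approximating function as before, (8) holds for $p_n$ up to a factor $1+o(1)$ and an additive $o(1)$. The proof above uses nothing else. ■

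Stationarity can be replaced by $d_{TV}(\nu\Pi^t,\mu)\to0$, where $\nu$ is the initial law. It suffices to discard the first $\lceil\sqrt n\rceil$ observations.

### 3.3 Optimality of the constant

The next bound applies to all extractors, whether or not they return observed points. The least favorable direction in the proof is the one that makes empirical means efficient (Penev (1991), Greenwood & Wefelmeyer (1995)).

**Theorem 3.5** *Assume $\mathcal H_1$ and let $c\tau>1$. There are a perturbation $(X^{(n)})$, with $w_n=w/\sqrt n$ for a bounded $w$, and a number $\delta>0$ with the following property. For every sequence of extractors of size $\lfloor cn\rfloor$, the sum of the errors for $X$ and for $X^{(n)}$ has lower limit at least $\delta$.*

*Proof:* Call $w\in L^2(M)$ *balanced* if
$$E[w(X_0,X_1)\mid X_0=x]=E[w(X_0,X_1)\mid X_1=x]=:g_w(x)\quad\mu\text{-a.e.}$$
Put $\mathcal I(w)=E(w(X_0,X_1)-g_w(X_0))^2$. We first find a bounded, centered, balanced $w$ such that
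$$c\|g_w\|^2>\mathcal I(w). \tag{9}$$

Choose a centered unit vector $f$ with $c\sigma^2(f)>1$. Put $u=(I-H)^{-1}f$, $u^*=(I-H^*)^{-1}f$ and $w^\circ(x,y)=u^*(x)+u(y)$. Both conditional expectations of $w^\circ$ equal $u^*+u-f=\Sigma f$. By (1), $\mathcal I(w^\circ)=\sigma^2(f)$. Since $\|\Sigma f\|\ge\sigma^2(f)$, the function $w^\circ$ satisfies (9). Both sides of (9) are continuous in $L^2(M)$, and constants are balanced. So it is enough to show that bounded balanced functions are dense among balanced functions.

By compactness and ergodicity, there is $\gamma>0$ such that $\langle a,(I-\Pi)a\rangle\ge\gamma\,\mathrm{Var}_\mu(a)$ for all $a\in L^2(\mu)$. Apply this to the indicators of the level sets of $a\in L^1(\mu)$ and integrate over the level. We get
$$E|a(X_1)-a(X_0)|\ge\gamma\iint|a(y)-a(x)|\,d\mu\,d\mu\ge\gamma\|a-\mu(a)\|_1 .$$
The functions $a(y)-a(x)$ with $a\in L^1(\mu)$ thus form a closed subspace of $L^1(M)$. Its annihilator in $L^\infty(M)$ consists of the bounded balanced functions.

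Let $\omega\in L^2(M)$ be orthogonal to all bounded balanced functions. By the Hahn–Banach theorem, $\omega(x,y)=a(y)-a(x)$ for some $a\in L^1(\mu)$. Truncating $a$ gives functions of the same form that are dominated by $|\omega|$ and converge to $\omega$ in $L^2(M)$. Each of them is orthogonal to every balanced function, and hence so is $\omega$. This proves density.

Fix $w$ as in (9), and write $g=g_w$ and $\theta=n^{-1/2}$. For large $n$, the probability measure $(1+\theta w)M$ has both marginals equal to $\mu_n=(1+\theta g)\mu$. It defines $X^{(n)}$. With $s_t=w(X_t,X_{t+1})-g(X_t)$, the likelihood ratio of the two trajectories is
$$(1+\theta g(X_1))\prod_{t=1}^{n-1}\Bigl(1+\frac{\theta s_t}{1+\theta g(X_t)}\Bigr).$$
Its logarithm is $\theta\sum_t s_t-\theta^2\sum_t(s_t^2/2+s_tg(X_t))+o(1)$. The $s_t$ are bounded stationary ergodic martingale differences, so this converges in law to $\mathcal N(-\mathcal I(w)/2,\mathcal I(w))$.

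Total variation equals $E(1-L)_+$ for a likelihood ratio $L$. The distance between the trajectories therefore tends to $\Psi(\mathcal I(w))$, where $\Psi(v)=P(|\mathcal N(0,1)|\le\sqrt v/2)$. In the same way, the distance between $\mu^{\otimes\lfloor cn\rfloor}$ and $\mu_n^{\otimes\lfloor cn\rfloor}$ tends to $\Psi(c\|g\|^2)$. Markov kernels contract total variation. The triangle inequality gives the result with $\delta=\Psi(c\|g\|^2)-\Psi(\mathcal I(w))>0$. ■

### 3.4 The critical integrability exponent

For $1\le s<2$, let $\mathcal D_s$ be the class of stationary reversible chains on $(0,1]$ whose transition density with respect to Lebesgue measure is at least $1/2$, and for which $p\in L^s(\mu\otimes\mu)$. They satisfy $d_{TV}(\Pi^k(x,\cdot),\mu)\le2^{-k}$. Keeping every $\lceil\log_2n\rceil$-th observation thus gives an error of at most $1/\log_2n$. We show that this order of size cannot be improved. Polynomials of degree proportional to $\log n$ play a similar role in lower bounds for large alphabets (Valiant & Valiant (2010), Wu & Yang (2016)).

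**Theorem 3.6** *Let $1\le s<2$ and $N_n(\log n)/n\to\infty$. For every sequence of extractors of sizes $N_n$, there is a fixed chain in $\mathcal D_s$, with $\tau\le3$, for which the upper limit of the error is 1.*

*Proof:* By discarding output points, we may assume $N_n\le n$. Choose an integer $B$ with $(B-1)(2-s)>4$. For $r\ge1$, put
$$v=2^{20r},\qquad n=v^B,\qquad N=N_n,\qquad \lambda_r=Nr/n .$$
Then $\lambda_r\to\infty$.

*A random chain.* Take disjoint intervals $I_r$ of lengths $v/n$, and cut $I_r$ into $v^4$ equal cells. To each cell $C\subset I_r$ attach an independent variable $\theta_C$, uniform on the points $\vartheta_i=i/(2r)$, $0\le i\le r$. Let $\theta(x)=\theta_C$ on $C$, and $\theta(x)=0$ outside the intervals. From $x$, with probability $\theta(x)$, the chain moves to a uniform point of the same cell. Otherwise it *refreshes*, moving to a uniform point of $(0,1]$.

This chain is reversible. Its stationary law $\mu_\theta$ has density $z^{-1}(1-\theta)^{-1}\in[1/2,2]$, where $z\in[1,2]$ is a normalizing constant. The chain belongs to $\mathcal D_s$ because
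$$\sum_C|C|^{2-s}\le\sum_rv^{4-(B-1)(2-s)}<\infty .$$
The refreshing moves alone give $\langle f,(I-\Pi)f\rangle\ge z^{-1}\mathrm{Var}_{\rm Leb}(f)\ge\frac12\mathrm{Var}_{\mu_\theta}(f)$. Thus $I-H$ is invertible and $\Sigma=2(I-H)^{-1}-I\le3I$.

*A test function.* Fix $r$, let $\vartheta$ be uniform on the $\vartheta_i$, and put
$$\psi(\vartheta_i)=\frac{r+1}{1-\vartheta_i}\prod_{l\ne i}(\vartheta_i-\vartheta_l)^{-1}.$$
The product has modulus $(2r)^r/(i!(r-i)!)\le(4e)^r$, so $|\psi|\le2\cdot32^r=2v^{1/4}$.

For $t\ge1$, the number $m_t=E[\psi(\vartheta)(1-\vartheta)\vartheta^{t-1}]$ is the divided difference of $x^{t-1}$ at $\vartheta_0,\dots,\vartheta_r$. It vanishes for $t\le r$. For $t>r$ it is the complete symmetric polynomial of degree $t-1-r$ in these points. Consequently
$$m_t\ge0,\qquad \bar m:=E\psi(\vartheta)=\sum_tm_t\ge1,\qquad E\frac{\psi(\vartheta)}{1-\vartheta}=\sum_ttm_t\ge r\bar m. \tag{10}$$

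Let $D_\theta$ be the set of $(y_1,\dots,y_N)$ such that

(a) at most $3v$ of the $y_i$ lie in $I_r$, and these lie in distinct cells;

(b) $S:=\sum_{i:\,y_i\in I_r}\psi(\theta(y_i))\ge\lambda_rv\bar m/4$.

*An i.i.d. sample lies in $D_\theta$.* Under $\mu_\theta^{\otimes N}$, the number of points in $I_r$ is binomial with mean at most $2v$. Two of them share a cell with probability at most $4v^{-2}$. So (a) has probability tending to one.

By (10) and Chebyshev's inequality, the average of $\psi(\theta_C)/(1-\theta_C)$ over the $v^4$ cells exceeds $r\bar m-1$ with probability tending to one. For such $\theta$ and $r\ge3$, the mean of $S$ is at least $\lambda_rv\bar m/3$, and its variance is at most $8v^{3/2}$. Hence
$$E\,\mu_\theta^{\otimes N}(D_\theta)\to1. \tag{11}$$

*The output does not.* First let $X_1$ be uniform. Let $\mathcal F$ be generated by the trajectory, its refreshing times and the output of the extractor. The likelihood factorizes over cells, so the $\theta_C$ are independent given $\mathcal F$. For $C\subset I_r$, put $e_C=E[\psi(\theta_C)\mid\mathcal F]$. Say that a cell is *entered* when it contains $X_1$ or a refreshed point.

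If $C$ is never entered, then $e_C=\bar m$. If it is entered once, its likelihood is $(1-\theta_C)\theta_C^{t-1}$ for a completed sojourn of length $t$. For an unfinished sojourn it is $\theta_C^{t-1}=\sum_{t'\ge t}(1-\theta_C)\theta_C^{t'-1}$. In both cases $e_C\ge0$ by (10).

The expected number of entered cells in $I_r$ is at most $v$. The expected number entered more than once is at most $v^{-2}$. Whether $C$ is entered is independent of $\theta_C$, so $E\sum_{C\text{ entered}}e_C\le\bar mv$. It follows that
$$E\sum_{C\text{ entered}}|e_C|\le\bar mv+4v^{1/4}v^{-2}\le2\bar mv .$$

The event that the output satisfies (a) belongs to $\mathcal F$. On this event,
$$|E[S\mid\mathcal F]|\le\sum_{C\text{ entered}}|e_C|+3v\bar m,\qquad \mathrm{Var}(S\mid\mathcal F)\le12v^{3/2}.$$
Thus $E[|S|1_{(a)}]\le9\bar mv$. By Markov's inequality, the output lies in $D_\theta$ with probability at most $36/\lambda_r$. Starting from $\mu_\theta$ at most doubles this probability.

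Together with (11), this shows that the expectation over $\theta$ of
$$\mu_\theta^{\otimes N}(D_\theta)-P(\text{output}\in D_\theta\mid\theta)$$
tends to 1 as $r\to\infty$. This difference is at most the error, which is at most 1. By Fatou's lemma, its upper limit is 1 for almost every $\theta$. ■

## 4 Pseudo-regeneration blocks and examples

We return to the setting of Bertail & Clémençon (2004), and no longer assume $\mathcal H_1$. Let $X$ be positive Harris recurrent, with any initial law and with $\Pi(x,dy)=\pi(x,y)\lambda(dy)$. Suppose that $\pi(x,y)\ge\delta\phi(y)$ for $x\in S$, where $\delta>0$, $\mu(S)>0$, and $\Phi=\phi\lambda$ is a probability measure carried by $S$.

Let $\widehat\pi\ge\delta\phi$ be a fixed approximation of $\pi$ on $S\times S$. If it is estimated from an initial stretch of the data, we condition on that stretch. When $(X_t,X_{t+1})\in S\times S$, the approximate splitting cuts the trajectory after time $t$ with probability $\delta\phi(X_{t+1})/\widehat\pi(X_t,X_{t+1})$. The *pseudo-blocks* are the pieces between consecutive cuts. Assume

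$\mathcal H_2$: For some finite $\alpha$, we have $e^{-\alpha}\le\pi/\widehat\pi\le e^\alpha$ on $S\times S$.

**Corollary 4.1** *Under $\mathcal H_2$, apply the algorithm to the pseudo-blocks numbered $\lceil\sqrt n\rceil+1,\dots,n$. In the sense of Theorem 3.4, the output is asymptotically an i.i.d. sample from a law $Q$ on blocks. With probability tending to one, it contains at least $(1-\varepsilon)n/(2e^{4\alpha}-1)$ blocks. For every $f\in L^1(\mu)$,*
$$\mu(f)=\frac{E_Q\,f(\mathcal B)}{E_Q\,l(\mathcal B)},$$
*where $f(\mathcal B)$ is the sum of $f$ over the block $\mathcal B$ and $l(\mathcal B)$ is its length.*

*Proof:* Put $r=\pi/\widehat\pi$. The kernel of the transitions that carry a cut is $C(x,dy)=\delta1_S(x)r(x,y)\Phi(dy)$. By Harris recurrence there are infinitely many cuts. Let $\beta=\mu C(E)$, and let $Q$ be the law of a block started from $\mu C/\beta$.

Iterating $\mu=\mu C+\mu(\Pi-C)$ gives $\mu=\mu C\sum_{j\ge0}(\Pi-C)^j$. The mean occupation measure of a block under $Q$ is therefore $\mu/\beta$, which proves the last formula. It also shows that the next block starts from $\mu C/\beta$. So the blocks form a Markov chain with stationary law $Q$.

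After a block ending at $x$, the next block starts from $C(x,\cdot)/C(x,E)$. With respect to $Q$, the transition density towards a block starting at $y$ is thus
$$\frac{r(x,y)\iint r\,d\mu_S\,d\Phi}{\int r(x,\cdot)\,d\Phi\ \int r(\cdot,y)\,d\mu_S}\in[e^{-4\alpha},e^{4\alpha}],\qquad\mu_S=\mu(\cdot\mid S).$$
The block chain is hence uniformly ergodic and satisfies $\mathcal H_1$. Its kernel is a mixture of $Q$, with weight $e^{-4\alpha}$, and a kernel preserving $Q$. So $\rho\le1-e^{-4\alpha}$ and $\tau_+\le(1+\rho)/(1-\rho)\le2e^{4\alpha}-1$. Theorem 3.4 and the remark following it apply. ■

No moment condition on the blocks is needed, and $\widehat\pi$ need not be consistent. After extraction, an error $\alpha$ in the splitting costs a proportion $O(\alpha)+\varepsilon$ of the blocks, and does not affect the asymptotic validity of i.i.d. procedures applied to them.

Theorem 3.4 also removes the growing gaps from the usual blocking argument.

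**Corollary 4.2** *Let $X$ be stationary, and suppose that for some $k$ the chain $(X_{kt})_t$ satisfies $\mathcal H_1$ with $\rho<1$. For every $\varepsilon\in(0,1)$ there is an integer $g$ with the following property. For every fixed $\ell$, one can extract $\lfloor(1-\varepsilon)n/(\ell+g)\rfloor$ stretches of length $\ell$ whose joint law is within $o(1)$, in total variation, of that of independent copies of $(X_1,\dots,X_\ell)$.*

*Proof:* Stretches of length $\ell$ separated by $g\ge k$ observations form a Markov chain. Its transition density is the $(g+1)$-step density of $X$, evaluated at the end of one stretch and the start of the next. This density is square integrable, and the centered operator has norm at most $\rho^{\lfloor(g+1)/k\rfloor}$. For large $g$, the value of $\tau_+$ is close to 1, whatever $\ell$. Apply Theorem 3.4 with $\varepsilon/2$. ■

Consider finally the two models simulated by Bertail & Clémençon (2004). For the Gaussian autoregression with coefficient $a\in(0,1)$, Mehler's formula shows that $H$ is self-adjoint with nonzero eigenvalues $a,a^2,\dots$. Thus $\mathcal H_1$ holds and $\tau=(1+a)/(1-a)$. For their value $a=0.95$, the optimal asymptotic yield is one independent observation per 39 steps. Their AR-ARCH model has a continuous positive transition density, so Corollary 4.1 applies with $S$ a compact interval, $\phi$ uniform and any bounded $\widehat\pi\ge\delta\phi$.

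These results are first order. The tuning in § 2.3 was chosen to work for every kernel satisfying $\mathcal H_1$ rather than for small samples, and we do not claim that extraction preserves the second order accuracy of the bootstrap.
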